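# Totally tight Chvátal–Gomory cuts from a single modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $b$ be integral and let $x^*$ be a rational point with $Ax^*\le b$. Letchford showed, using the Hermite normal form, that one can find in polynomial time a Chvátal–Gomory cut that is *totally tight* at $x^*$, or establish that there is none. We give a short, self-contained proof of this theorem. If such a cut exists, then one exists whose multipliers have as common denominator an explicit power of the denominator of $x^*$. The whole search can therefore be carried out modulo one integer, which is known in advance. The only tools are the pigeonhole principle and Euclid's algorithm.

*Keywords:* Integer programming; Separation; Chvátal–Gomory cuts; Mod-$k$ cuts; Euclidean algorithm

## 1. Introduction

Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Suppose that $\lambda\in\mathbb R^m_+$ makes $\lambda^TA$ integral and $\lambda^Tb$ non-integral. Then every integer point of $P$ satisfies the *Chvátal–Gomory (CG) cut*

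$$(\lambda^TA)x\le\lfloor\lambda^Tb\rfloor \tag{1}$$

(see [3,9,15]). One speaks of a *mod-$k$ cut* when the entries of $\lambda$ lie in $\{0,1/k,\dots,(k-1)/k\}$. Deciding whether a given $x^*\in P$ violates some CG cut is $\mathcal{NP}$-hard [6], and so is the same question for mod-2 cuts [1].

The cut (1) is *totally tight* (TT) at $x^*\in P$ if $(\lambda^TA)x^*=\lambda^Tb$. It is then violated by the full fractional part of $\lambda^Tb$. Caprara et al. [2] gave a polynomial-time method for TT mod-$k$ cuts when $k$ is supplied with its prime factorization. Letchford [13] removed the need to choose $k$, by proving that the following problem is polynomially solvable.

**The totally tight separation problem (TT-SEP):** The input consists of $A$, $b$ and a rational point $x^*\in P$, written in binary. Return a CG cut that is TT at $x^*$, or report correctly that there is none.

The proof in [13] reduces TT-SEP to a system of linear Diophantine equations. It removes dependent rows by Gaussian elimination and then computes a Hermite normal form. The difficulty lies in these two cited subroutines, whose intermediate numbers must be kept short. For Gaussian elimination this is due to Edmonds [5]. For the Hermite normal form it can be done as in Kannan and Bachem [11], or by first computing a subdeterminant and then working modulo it (see Domich et al. [4] and [15, Chapter 5]).

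The simplest substitute for the Hermite normal form that we know is the lattice basis algorithm of Klein and Reuter [12]. It still selects a maximal independent set of vectors and solves rational linear systems exactly. Its analysis uses a determinant to bound the number of iterations, and a further argument to bound the entries of the basis.

In Section 2 we prove Letchford's theorem without any of these ingredients. The point is that TT-SEP comes with a rational solution of the Diophantine system, namely $x^*$. We show that it suffices to look for mod-$k$ cuts with $k=q^N$, where $q$ is a common denominator of $x^*$ and $N$ is read off from the size of $A$. Such cuts are found by taking greatest common divisors, one column at a time. No rank, determinant, matrix inverse or normal form occurs in the algorithm or in its analysis. Since the arithmetic is modulo $k$, there is no growth of coefficients to control.

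## 2. Finding TT cuts with a single modulus

We start with the same reduction as in [13]. The quantity $\lambda^T(b-Ax^*)$ is a sum of non-negative terms, so (1) is TT exactly when $\lambda$ vanishes on the inequalities that are slack at $x^*$. We delete these inequalities, and keep the names $A$, $b$ and $m$ for what remains. (If nothing remains, there is no TT cut.) Thus

$$Ax^*=b. \tag{2}$$

Call $y\in\mathbb R^m$ a *certificate* if $y^TA$ is integral and $y^Tb$ is not. The multiplier vectors of TT cuts are precisely the non-negative certificates. Write $\{y\}:=y-\lfloor y\rfloor$, componentwise. As $A$ and $b$ are integral, $\{y\}$ is a certificate whenever $y$ is. So the task is to find a certificate of any sign.

Let $q\ge2$ be an integer such that $qx^*$ is integral, say twice the product of the denominators of $x^*$. Let $\Delta$ be the sum of the absolute values of the entries of $A$. Let $N$ be the least integer with $2^N>(2\Delta+1)^n$, and put

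$$k:=q^N.$$

The number of bits of $k$ is $O(N\log q)$, which is polynomial in the input size.

**Lemma 1.** *If there is a certificate, then there is one of the form $u/k$ with $u\in\mathbb Z^m$.*

**Proof.** Let $y$ be a certificate and put $c^T:=y^TA$. For every integer $i$, the vector

$$\{iy\}^TA=i\,c^T-\lfloor iy\rfloor^TA$$

is integral, and its entries lie in $[-\Delta,\Delta]$. There are fewer than $2^N$ such vectors, so two of the indices $i=1,\dots,2^N$ give the same one. Subtracting, we obtain

$$t\,c^T=z^TA\qquad\text{for some } z\in\mathbb Z^m \text{ and some integer } t \text{ with } 1\le t<2^N.$$

Write $t=rs$, where every prime factor of $r$ divides $q$, and $s$ is coprime to $q$. Since $r<2^N$, each prime occurs in $r$ fewer than $N$ times. Hence $r$ divides $k$, and $z/r$ has the required form.

It remains to check that $z/r$ is a certificate. The vector $(z/r)^TA=s\,c^T$ is integral, and (2) gives $(z/r)^Tb=s\,c^Tx^*$. By (2) again, $c^Tx^*=y^Tb$, so $c^Tx^*$ is a multiple of $1/q$ that is not an integer. As $s$ is coprime to $q$, the number $s\,c^Tx^*$ is not an integer either. □

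From now on, congruences are modulo $k$. Vectors in $\mathbb Z_k^m:=(\mathbb Z/k\mathbb Z)^m$ are stored with entries in $\{0,\dots,k-1\}$. The next lemma is a standard fact about congruences, which we prove for completeness.

**Lemma 2.** *Given generators $u_1,\dots,u_p$ of a subgroup $G$ of $\mathbb Z_k^m$ and a vector $a\in\mathbb Z^m$, one can find in polynomial time $p+1$ generators of $G':=\{u\in G: u^Ta\equiv0\}$.*

**Proof.** Let $v_i\in\{0,\dots,k-1\}$ be the residue of $u_i^Ta$. Start with $g:=k$ and $w:=0$. For $i=1,\dots,p$, use Euclid's algorithm to write $\gcd(g,v_i)=\sigma g+\tau v_i$, and replace $g$ by this gcd and $w$ by $\sigma w+\tau u_i$. Throughout, $w\in G$ and $w^Ta\equiv g$. At the end, $g$ divides $k$ and every $v_i$. Therefore the vectors

$$u_i-\frac{v_i}{g}\,w\quad(i=1,\dots,p)\qquad\text{and}\qquad\frac kg\,w$$

belong to $G'$. To see that they generate it, take $u=\sum_i\beta_iu_i\in G'$ with integers $\beta_i$. Then $\sum_i\beta_iv_i=\gamma k$ for some integer $\gamma$, and so

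$$u=\sum_i\beta_i\Bigl(u_i-\frac{v_i}{g}\,w\Bigr)+\gamma\,\frac kg\,w .$$

Once $a$ has been reduced modulo $k$, the work consists of $p$ runs of Euclid's algorithm and $O(pm)$ arithmetic operations, all on integers of $O(\log k)$ bits. □

**Theorem 1** (Letchford [13]). *There is a polynomial-time algorithm for TT-SEP.*

**Proof.** Begin with the $m$ unit vectors, which generate $\mathbb Z_k^m$, and apply Lemma 2 to the $n$ columns of $A$ in turn. The list grows by one vector per column. Thus in polynomial time we obtain $m+n$ generators of

$$K:=\{u\in\mathbb Z_k^m: u^TA\equiv0\}.$$

If some generator $u$ has $u^Tb\not\equiv0$, then $\lambda:=u/k$ is a non-negative certificate, and we return the cut (1). Otherwise $u^Tb\equiv0$ for every $u\in K$, so no certificate has the form $u/k$ with $u$ integral. By Lemma 1 there is then no certificate at all, and hence no TT cut. □

We add three remarks, none of which is needed for the proof.

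First, the exponent $N$ cannot be replaced by a constant. For the inequality $2^ex\le2^{e-1}$, with $e\ge1$, and the point $x^*=1/2$, we may take $q=2$. The certificates, however, are the odd multiples of $2^{-e}$.

Second, a little more work gives a *most violated* TT cut. Suppose that a TT cut exists, and compute $g$ and $w$ as in Lemma 2, with $G=K$ and $a=b$. Every $u\in K$ has $u^Tb$ divisible by $g$, so no TT mod-$k$ cut is violated by more than $1-g/k$. The multiplier $\{-w/k\}$ attains this value. No other TT cut does better. Indeed, in the proof of Lemma 1, multiplying $z/r$ by an inverse of $s$ modulo $q$ gives a certificate $u/k$ for which $u^Tb/k$ and $y^Tb$ have the same fractional part.

Third, after the slack inequalities have been deleted, $x^*$ serves only as a rational solution of (2). If one is told only which inequalities are tight, then any rational solution of those equations can take its place, and one can be found in polynomial time by Gaussian elimination [5].

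What we gain is a simpler proof, and we claim no improvement in running time. The modulus $k$ may be much longer than the subdeterminants of $A$. Also, when there is no TT cut, the method of [13] additionally exhibits an integer solution of the tight equations. TT-SEP does not ask for this, and our algorithm does not produce it.

We finish by indicating where the ingredients come from. The closest earlier methods are the mod-$k$ separation of [2] and the modulo-determinant computation of [4]. Linear algebra modulo an unfactored integer, of which Lemma 2 is a small part, is developed by Howell [10] and by Storjohann and Mulders [16]. The boundedness of $\{y\}^TA$ is familiar from the theory of Hilbert bases and Chvátal closures [15]. The principle that only the primes in the denominator of a rational solution can obstruct an integer solution underlies the randomized Diophantine solvers of Giesbrecht [7] and of Mulders and Storjohann [14]; see Giesbrecht et al. [8] for certificates in that setting. Our contribution is Lemma 1, which turns this principle into one explicit modulus for TT-SEP, and the resulting proof of Theorem 1.
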